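# The Worst-Case Gap of Clique-wise Relaxations for the Max-Cut Problem with Chordal Sparsity Patterns

Claude

*Autonomous unpublished manuscript*

**Abstract** Lu, Deng, Fang and Xing relax a max-cut problem with a chordal sparsity pattern by placing the submatrix of each maximal clique in the max-cut polytope. We ask how far this polyhedral relaxation can be from tight when cliques have at most $w$ vertices, measuring solutions by the weight of their unsatisfied edges. We show that the worst-case ratio is $(\log w)^{1/2+o(1)}$. The lower bound $\Omega(\sqrt{\log w}/\log\log w)$ holds for banded patterns with nonnegative edge weights. The upper bound $O(\sqrt{\log w})$ holds for all chordal patterns and signed weights, and needs only semidefinite constraints and triangle inequalities inside the cliques. We also prove that if the polyhedral relaxation leaves a fraction $\varepsilon$ of the total absolute weight unsatisfied, then some cut leaves a fraction $O(\varepsilon^{2/3}(\log\log w)^{1/3})$.

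**Keywords** Max-Cut · Sparsity Pattern · Integrality Gap · Tree Decomposition

**Mathematics Subject Classification** 90C22 · 90C27 · 90C57

## 1 Introduction

We study the max-cut problem in the form
$$\max\{x^TQx \mid x\in\{-1,+1\}^n\},\tag{MC}$$
where the off-diagonal nonzeros of the symmetric matrix $Q$ lie on the edges of a chordal graph $\mathcal G$ with maximal cliques $C_t$. Let $\mathbb P^C$ be the max-cut polytope on an index set $C$, that is, the convex hull of the matrices $zz^T$ with $z\in\{\pm1\}^C$. Lu, Deng, Fang and Xing [15] introduced the relaxation
$$\max\{Q\cdot X \mid X[C_t]\in\mathbb P^{C_t}\text{ for all }t\}.\tag{PR}$$
They proved that it is tight when any two maximal cliques share at most three vertices; see also Barahona [3]. Since (PR) has exponential size, their algorithm uses a semidefinite relaxation and separates triangle inequalities only inside cliques. With all these cuts added, it becomes
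$$\begin{aligned}\max\quad&Q\cdot X\\ \text{s.t.}\quad&X_{ii}=1,\quad X[C_t]\succeq0,\\ &aX_{ij}+bX_{jl}+abX_{il}\ge-1\quad(i,j,l\in C_t,\ a,b=\pm1),\end{aligned}\tag{SCP}$$
for all $i$ and $t$. The design in [15] rests on the expectation that both relaxations are strong when the cliques are small. This raises two questions. How fast does the gap grow with the clique size? How much is lost by replacing the exact polytopes of (PR) with the constraints of (SCP)?

To measure the gap, put $\sigma_{ij}=\operatorname{sgn}Q_{ij}$ and $W=\sum_{i<j}|Q_{ij}|$, and define the *frustration*
$$\varphi(X)=\sum_{i<j}|Q_{ij}|\,\frac{1-\sigma_{ij}X_{ij}}2 .$$
Then $Q\cdot X=\operatorname{tr}Q+2W-4\varphi(X)$. If $Q\le0$, the problem is an ordinary max-cut problem with weights $-Q_{ij}$, and $\varphi(xx^T)$ is the weight of the uncut edges (the Min-UnCut objective). Let $\varphi_{\rm SCP}\le\varphi_{\rm PR}\le\varphi^*$ be the minimum frustrations in (SCP), (PR) and (MC).

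Earlier work falls into two strands. The first gives upper bounds. Hyperplane rounding [10] turns a relaxed value $\varepsilon W$ into a cut of frustration at most $\sqrt\varepsilon\,W$. Building on Arora, Rao and Vazirani [2], Agarwal et al. [1] obtained the ratio $O(\sqrt{\log n})$. Their analysis uses triangle inequalities on all triples, which neither (PR) nor (SCP) imposes. For cliques of size at most $w$, the padded decompositions of Filtser et al. [9] give the ratio $O(\log w)$ by standard rounding.

The second strand gives lower bounds. Khot and Vishnoi [13] showed that the semidefinite relaxation with all triangle inequalities has unbounded gap. For the related uniform sparsest cut problem, a recent preprint [19] obtains a gap of $\Omega(\sqrt{\log n}/(\log\log n)^3)$. Such results do not bound the gap of (PR), which is exact on a complete pattern. The lower bounds for locally exact linear relaxations in [7] use subsets that are too small to form a tree decomposition of the instance. Indeed, if the distributions on the cliques must agree completely on their intersections, there is no gap at all [22]. In (PR) they agree only in their second moments. We know of no earlier proof that the frustration ratio of (PR) is unbounded.

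We make three contributions. In each, the cliques have at most $w$ vertices.

1) We construct banded instances with $Q\le0$ and $\varphi^*\ge\Omega(\sqrt{\log w}/\log\log w)\,\varphi_{\rm PR}$ (Theorem 3.1). The main new tool shows that, along a band, (PR) can pass from one point of the max-cut polytope to another at a cost controlled by their largest entrywise difference.

2) We prove $\varphi^*\le O(\sqrt{\log w})\,\varphi_{\rm SCP}$ for every chordal pattern and every $Q$ (Theorem 5.1). Thus the worst-case ratios of (PR) and (SCP) differ by a factor of at most $O(\log\log w)$. The proof uses a new random partition in which every cluster is close to a single clique (Theorem 4.1).

3) We prove that $\varphi_{\rm PR}=\varepsilon W$ implies $\varphi^*\le O(\varepsilon^{2/3}(\log\log w)^{1/3})\,W$ (Theorem 5.2). For $\varepsilon=1/\log w$, this improves the fraction $(\log w)^{-1/2}$, given by both hyperplane rounding and Theorem 5.1, to $(\log w)^{-2/3+o(1)}$.

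Section 2 collects known tools, and Section 3 proves the lower bound. Section 4 constructs the partition, which Section 5 uses for the two upper bounds. Section 6 concludes.

We write $X[C]$ for the principal submatrix indexed by $C$, and $\|\cdot\|$ for the Euclidean norm. Logarithms are natural unless a base is shown, $w\ge16$, and all implied constants are absolute.

## 2 Preliminary results

We may assume that $\mathcal G=(\mathcal V,\mathcal E)$ is connected. Its maximal cliques are indexed by the nodes of a tree $\mathcal T$ so that the cliques containing any given vertex form a subtree. It follows that the cliques meeting any connected vertex set form a subtree. We use the following three results.

**Lemma 2.1** ([4], Theorem 5.2) *There is $c_0\in(0,1)$ such that the following holds for all large $d$, with $N=d^6$ and $\kappa=\lfloor c_0d/\log d\rfloor$. Some $d\times2N$ matrix $\Phi$ with entries $\pm d^{-1/2}$ satisfies $\frac12\|y\|\le\|\Phi y\|\le\frac32\|y\|$ for all $y$ with at most $\kappa$ nonzero entries.*

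**Lemma 2.2** ([9], Theorem 3) *Let a graph of treewidth less than $w$ have positive edge lengths, and let $R>0$. There is a family of vertex sets, each of diameter at most $6R$ in the shortest-path metric, such that every ball of radius $R$ lies in a member and every vertex lies in $w^{O(1)}$ members.*

Balls are connected, so we may split the members into components and assume that they are connected.

**Lemma 2.3** (Minty [17]) *Let $F$ map a subset of a metric space with metric $D$ into a Hilbert space, with $\|F(p)-F(q)\|^2\le4D(p,q)$ for all $p,q$. Then $F$ extends to the whole space with the same inequality.*

A standard repetition argument completes partial assignments.

**Lemma 2.4** *Let $y\in\{0,\pm1\}^{\mathcal V}$ be random, with $\Pr(y_v\ne0)\ge c>0$ for all $v$. Then*
$$\varphi^*\le c^{-1}\sum_{u<v}|Q_{uv}|\Pr(y_u\ne\sigma_{uv}y_v).$$

*Proof* Draw independent copies of $y$, and let $x_v$ be the first nonzero value received by $v$. Consider the first copy in which $y_u$ or $y_v$ is nonzero. We can have $x_u\ne\sigma_{uv}x_v$ only if $y_u\neq\sigma_{uv}y_v$ in that copy. This has probability at most $c^{-1}\Pr(y_u\ne\sigma_{uv}y_v)$. □

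## 3 A lower bound for the polyhedral relaxation

We place two max-cut instances at the two ends of a band and join their corresponding vertices by paths. The two instances have good fractional solutions that are entrywise close, but they have no good cuts that nearly agree.

### 3.1 Moving along a band

**Definition 3.1** (Move and sweep) Let $U$ be an ordered set, $u\in U$ and $Y,Y'\in\mathbb P^U$. A *move of $u$* from $Y$ to $Y'$ is a random pair $(z,z')\in\{\pm1\}^U\times\{\pm1\}$ such that $z$ has second-moment matrix $Y$, and the vector obtained by replacing $z_u$ with $z'$ has second-moment matrix $Y'$. Its *cost* is $\Pr(z'\ne z_u)$. A *sweep* is a sequence of consecutive moves, one for each element of $U$, in order.

Consecutive moves share a matrix, but they need not share a distribution. The next lemma exploits this freedom.

**Lemma 3.1** *Let $|U|=m\ge2$ and $0<\delta\le1$. If $X^1,X^2\in\mathbb P^U$ differ by at most $\delta$ in every entry, then $2m^2+2$ sweeps lead from $X^1$ to $X^2$ so that the moves of each $u$ have total cost at most $\delta$.*

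*Proof* Let $\eta=(1-\delta/2)^2$ and $Z^s=\eta X^s+(1-\eta)I$ for $s=1,2$. Flipping $z_u$ independently with probability $\delta/4$ multiplies the off-diagonal entries of row and column $u$ by $1-\delta/2$. One sweep of such moves leads from $X^1$ to $Z^1$. Moves are reversible. Hence the same procedure, applied to $X^2$ in the opposite order and read backwards, is a sweep from $Z^2$ to $X^2$. It remains to pass from $Z^1$ to $Z^2$.

Put $\zeta=\delta/m^2$. Call a symmetric matrix with unit diagonal *$\alpha$-near* if it is within entrywise distance $\alpha$ of a point of the segment $[Z^1,Z^2]$. We claim that every $\zeta$-near matrix lies in $\mathbb P^U$. Such a matrix has the form $\eta X+(1-\eta)(I+E)$, where $X\in\mathbb P^U$ and $E$ has zero diagonal. Since $1-\eta\ge\delta/2$, we have $\sum_{u<v}|E_{uv}|\le1$. So $I+E$ is a convex combination of the matrices $I\pm(e_ue_v^T+e_ve_u^T)$, which belong to $\mathbb P^U$. This proves the claim.

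Let $B=Z^2-Z^1$ and $h=\zeta/8$. Given a $\zeta/2$-near matrix $Y$ and $u\in U$, we construct a move of $u$. Let $\xi\in\{\pm1\}^U$ have $\xi_u=1$ and independent other entries with means $-B_{uv}/\delta\in[-1,1]$. Put
$$\Xi=\mathbb E\,\xi\xi^T,\qquad \bar Y=\frac{Y-h\Xi}{1-h}.$$
The matrix $\bar Y$ has unit diagonal and differs from $Y$ by at most $4h=\zeta/2$ in each entry. Hence $\bar Y\in\mathbb P^U$.

With probability $1-h$, draw $z$ from a distribution with second-moment matrix $\bar Y$ and set $z'=z_u$. With probability $h$, set $z=\xi$ and $z'=-\xi_u$. Then $\mathbb Ezz^T=Y$ and the cost is $h$. For $v\ne u$, the entry $Y_{uv}$ increases by
$$-2h\,\Xi_{uv}=B_{uv}/(4m^2).$$

A sweep of these moves changes each off-diagonal entry twice, and so adds $B/(2m^2)$. Starting from $Z^1$, all intermediate matrices of the first $2m^2$ sweeps are therefore $\zeta/2$-near, and these sweeps end at $Z^2$. The total cost for each $u$ is $2\cdot\delta/4+2m^2h=3\delta/4$. □

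### 3.2 Two hyperplane arrangements

Nearly isometric copies of a Euclidean set in $\ell_1$ are a classical source of obstructions to Lipschitz extension [12,16,18]. We adapt this idea to cuts.

Fix a large $d$, and take $N,\kappa,\Phi$ from Lemma 2.1. The columns $a$ of $\Phi$ are pairwise nonparallel unit vectors. The hyperplanes $a^\perp$ divide $\mathbb R^d$ into a set $U$ of open *cells*, with $m=|U|\le(2N)^d$. Let $a(u)\in\{\pm1\}$ be the sign of $\langle a,\cdot\rangle$ on the cell $u$. For a division of the columns into two $d\times N$ matrices $A_1,A_2$, define $X^1,X^2\in\mathbb P^U$ by
$$X^s_{uv}=\frac1N\sum_{a\in A_s}a(u)a(v).$$

**Lemma 3.2** *For large $d$, the division can be chosen so that $|X^1_{uv}-X^2_{uv}|\le d^{-2}$ for all $u,v$. Moreover, for all $y^1,y^2\in\mathbb R^N$,*
$$\|A_1y^1\|\le3\|A_1y^1-A_2y^2\|+\frac6{\sqrt\kappa}\big(\|y^1\|_1+\|y^2\|_1\big).\tag{1}$$

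*Proof* Pair up the columns, and divide each pair between $A_1$ and $A_2$ at random. By Hoeffding's inequality, a given pair $u,v$ violates the first assertion with probability at most $2e^{-d^2/8}$. Since $\log m=O(d\log d)$, some division works for all pairs.

Write $\Phi=[A_1,A_2]$, $y=(y^1,-y^2)$ and $b=\|y\|_1/\sqrt\kappa$. Split $y=y_{(0)}+y_{(1)}+\cdots$ into blocks of $\kappa$ coordinates, in decreasing order of magnitude. Each entry of $y_{(i)}$ is at most $\|y_{(i-1)}\|_1/\kappa$ in magnitude, so $\sum_{i\ge1}\|y_{(i)}\|\le b$. Lemma 2.1 gives
$$\|y_{(0)}\|\le2\|\Phi y_{(0)}\|\le2\|\Phi y\|+3b .$$
Applying Lemma 2.1 to the part of each block that belongs to $A_1$, we obtain $\|A_1y^1\|\le\frac32\sum_{i\ge0}\|y_{(i)}\|\le3\|\Phi y\|+6b$. □

Fix such a division. Let $\gamma$ be the standard Gaussian measure on $\mathbb R^d$. For a facet $F\subseteq a^\perp$ between two cells, let $\nu(F)$ be its measure under the standard Gaussian measure of $a^\perp$. The facets in each hyperplane have total measure $1$.

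Call a function $f$ with values $\pm1$ *$s$-admissible* if it is odd, is constant on cells, and changes value only across facets in hyperplanes of $A_s$. Let $\operatorname{per}(f)$ be the sum of $\nu(F)$ over the facets across which $f$ changes.

**Lemma 3.3** *Let $f_s$ be $s$-admissible for $s=1,2$. Then*
$$\operatorname{per}(f_1)+\operatorname{per}(f_2)+\kappa^2\gamma(f_1\ne f_2)\ge\sqrt\kappa/576 .$$

*Proof* We use Gaussian smoothing, as in [14]. Let $x,\xi$ be independent standard Gaussian vectors. For $0<\theta<\pi/2$, put $H_\theta f(x)=\mathbb E_\xi f(x\cos\theta+\xi\sin\theta)$. Write $P_s=\operatorname{per}(f_s)$ and $p=\gamma(f_1\ne f_2)$.

First, let $q(x,\cdot)$ be the density of $x\cos\theta+\xi\sin\theta$ given $x$. The distributional gradient of $f_s$ is carried by the facets $F$ across which it changes. Hence
$$\nabla H_\theta f_s(x)=2\cos\theta\sum_F\pm a_F\int_Fq(x,z)\,dz ,$$
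where $a_F\in A_s$ is normal to $F$ and $dz$ is surface measure. The mean over $x$ of the integral is $\nu(F)/\sqrt{2\pi}$. Therefore
$$\nabla H_\theta f_s(x)=A_sy^s(x)\quad\text{with}\quad\mathbb E\|y^s(x)\|_1\le P_s .\tag{2}$$
In particular, $\mathbb E\|\nabla H_\theta f_s\|\le P_s$.

Second, for bounded $g$ we have $\nabla H_\theta g(x)=\cot\theta\;\mathbb E_\xi[\xi\,g(x\cos\theta+\xi\sin\theta)]$. Bessel's inequality then gives
$$\mathbb E\|\nabla H_\theta(f_1-f_2)\|\le2\sqrt p/\theta .\tag{3}$$

Third, let $g$ be smooth with bounded gradient. The derivative of $x\cos\alpha+\xi\sin\alpha$ with respect to $\alpha$ is a standard Gaussian vector independent of it. Integrating over $\alpha$ gives
$$\mathbb E|g(x)-g(x\cos\theta+\xi\sin\theta)|\le\theta\,\mathbb E\|\nabla g\|\qquad(0\le\theta\le\pi/2).$$
Taking $g=H_\alpha f_1$ and letting $\alpha\to0$ yields $\mathbb E|f_1-H_\theta f_1|\le\theta P_1$. For odd $g$, the angle $\pi/2$ yields $\mathbb E|g|\le2\mathbb E\|\nabla g\|$.

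Now take $\theta=\kappa^{-1/2}$. These two estimates and (1)–(3) give
$$1=\mathbb E|f_1|\le\theta P_1+2\,\mathbb E\|\nabla H_\theta f_1\|\le\frac{13(P_1+P_2)}{\sqrt\kappa}+12\sqrt{p\kappa}.$$
So either $P_1+P_2\ge\sqrt\kappa/26$ or $p\ge1/(576\kappa)$. Each alternative implies the lemma. □

### 3.3 The banded instance

In the *banded pattern* of bandwidth $m$, vertices $i\neq j$ are adjacent when $|i-j|\le m$. Its maximal cliques are the windows of $m+1$ consecutive vertices.

**Theorem 3.1** *For every sufficiently large $w$, there is an instance with $Q\le0$ and a banded pattern, with cliques of size at most $w$ and with at most $2w^3$ vertices, such that*
$$\varphi_{\rm PR}\le3\qquad\text{and}\qquad\varphi^*=\Omega\!\left(\frac{\sqrt{\log w}}{\log\log w}\right).$$

*Proof* Take the largest $d$ with $(2d^6)^d<w$. Then $\kappa=\Theta(\log w/(\log\log w)^2)$. Let $L=2m^2+2$, $i_1=0$ and $i_2=L$. The vertices are the pairs $(u,i)$ with $u\in U$ and $0\le i\le L$, ordered first by $i$ and then by a fixed order on $U$. The bandwidth is $m$. We use the following edges, adding the weights of parallel ones, and let $-Q$ be the weight matrix.

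- (E1) Join $(u,i-1)$ to $(u,i)$ with weight $\kappa^2\gamma(u)$.
- (E2) For $s=1,2$, join $(u,i_s)$ to $(-u,i_s)$ with weight $d$.
- (E3) For $s=1,2$ and each facet $F$, with adjacent cells $u,v$ named in either order, join $(u,i_s)$ to $(-v,i_s)$. The weight is $\nu(F)$ if $F$ lies in a hyperplane of $A_s$, and $d$ otherwise.

We first bound $\varphi_{\rm PR}$. Apply Lemma 3.1 to $X^1,X^2$ with $\delta=d^{-2}$. The window ending at $(u,i)$ starts at $(u,i-1)$ and contains one copy of every other cell. Give it the distribution of the move of $u$ in sweep $i$, with $z_u$ placed at $(u,i-1)$ and $z'$ at $(u,i)$. Consecutive windows have the same second moments on their intersection, so this defines a feasible point of (PR). Multiplying each variable $(u,i)$ by $(-1)^i$ preserves feasibility.

At the resulting point, the edges (E1) contribute at most $\kappa^2\delta\le1$ to the frustration. The edges (E2) contribute nothing, since $X^s_{u,-u}=-1$. An edge (E3) contributes its weight times $(1-X^s_{uv})/2$. This factor is $1/N$ if $F$ lies in a hyperplane of $A_s$, and $0$ otherwise. So these edges contribute $1$ for each $s$, and $\varphi_{\rm PR}\le3$.

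Now consider a cut $x$ of frustration less than $d$. It cuts all the edges that were given weight $d$. Hence the function $f_s$ that equals $(-1)^{i_s}x_{(u,i_s)}$ on the cell $u$ is $s$-admissible. The uncut edges (E3) have total weight $\operatorname{per}(f_1)+\operatorname{per}(f_2)$. If $f_1\ne f_2$ on $u$, then at least one edge (E1) belonging to $u$ is uncut. By Lemma 3.3, $\varphi^*\ge\min\{d,\sqrt\kappa/576\}$. □

**Remark 3.1** Adding a sufficiently small weight to every edge of the band keeps $\varphi_{\rm PR}\le4$ and does not decrease $\varphi^*$. So the band may be taken to be the exact sparsity pattern of $Q$.

## 4 Partitions into neighborhoods of cliques

Give the edges of $\mathcal G$ positive lengths. Let $\operatorname{dist}$ be the shortest-path metric and $B(v,r)$ the closed ball. Partitions into clusters of small diameter need padding parameter $\Omega(\log w)$ in general, which is too large for our purpose. We ask only that each cluster be close to one clique, and this reduces the parameter to $O(\log\log w)$.

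Root the tree $\mathcal T$. Write $s\preceq t$ if $s$ is an ancestor of $t$ or equals $t$, and let $[s,t]$ be the path between them. The *top* of a subtree is its node nearest to the root. The labels in the next lemma are in the spirit of factorization forests [21].

**Lemma 4.1** *Let $\mathcal F$ be a family of subtrees of $\mathcal T$, counted with multiplicity, such that each node lies in at most $M$ members. The nodes can be given labels in $\{0,\dots,M+1\}$ with the following property. If $a$ is the top of a member and $b$ lies in that member, then the minimum label on $[a,b]$ occurs exactly once.*

*Proof* Let $\mathcal F(t)$ be the set of members containing $t$. Give the root label $0$ and proceed downwards. For any other node $t$, let $c_j(t)$ be its nearest proper ancestor with label at most $j$. Label $t$ with the least $j$ such that
$$|\mathcal F(c_j(t))\cap\mathcal F(t)|<j .$$
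This label lies between $1$ and $M+1$.

Let $S\in\mathcal F$ have top $a$ and contain $b$. Suppose that the minimum label $j$ on $[a,b]$ has two successive occurrences $s\prec t$. Then $j\ge1$ and $c_j(t)=s$, while $s'=c_{j-1}(t)$ is a proper ancestor of $a$. Since $t$ did not receive label $j-1$, the set $\mathcal F(s')\cap\mathcal F(t)$ has at least $j-1$ members. They all contain $s$, and $S$ is not among them. But $S$ also contains $s$ and $t$. Hence $|\mathcal F(s)\cap\mathcal F(t)|\ge j$, contradicting the label of $t$. □

We next assign a nearby clique to each vertex. The dyadic rule below resembles those used for the interior point problem in [5].

**Lemma 4.2** *For every $r>0$ there is a map $\tau:\mathcal V\to\mathcal T$ such that $\operatorname{dist}(u,C_{\tau(u)})\le42r$ for all $u$, and $\tau$ takes $O(\log w)$ values on every ball of radius $r$.*

*Proof* Apply Lemma 2.2 with $R=7r$. For each member $K$, let $\mathcal T_K$ be the subtree of cliques meeting $K$. Each node lies in at most $M=w^{O(1)}$ of these subtrees. Label $\mathcal T$ by Lemma 4.1.

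Let $a_i(u)$ be the top of the subtree of cliques meeting $B(u,ir)$. Then
$$a_{i+1}(u)\preceq a_i(v)\quad\text{whenever }\operatorname{dist}(u,v)\le r.\tag{4}$$
Choose a member $K(u)\supseteq B(u,7r)$, and define an inner and an outer path by
$$I(u)=[a_5(u),a_3(u)],\qquad O(u)=[\operatorname{top}\mathcal T_{K(u)},\,a_1(u)].$$
We have $I(u)\subseteq O(u)\subseteq\mathcal T_{K(u)}$. Let $\lambda_O\le\lambda_I$ be the minimum labels on these two paths.

*Case 1: $\lambda_O=\lambda_I$.* Let $\tau(u)$ be the unique node of $O(u)$ with this label. It lies in $I(u)$.

*Case 2: $\lambda_O<\lambda_I$.* Let $j(u)$ be the integer in $[\lambda_O+1,\lambda_I]$ that is divisible by the highest power of two. Among the nodes of $O(u)$ with label less than $j(u)$, let $\tau(u)$ be one nearest to $I(u)$.

In both cases $C_{\tau(u)}$ meets $K(u)$, which gives the distance bound.

Fix $v$, and let $J=[a_6(v),a_2(v)]$ have minimum label $\lambda$. For every $u\in B(v,r)$, relation (4) gives
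$$a_4(v)\in I(u)\subseteq J\subseteq O(u)\subseteq[\text{root},a_0(v)].$$
In Case 1, $\tau(u)$ is the unique node of $J$ with label $\lambda$. This accounts for one value.

In Case 2, the interval $[\lambda_O+1,\lambda_I]$ contains $\lambda$ or $\lambda+1$. Suppose that $j(u)$ is an odd multiple of $2^e$. The interval contains neither of the numbers $j(u)\pm2^e$, so $j(u)$ is at distance less than $2^e$ from $\lambda$ or from $\lambda+1$. This leaves at most two possibilities for each $e\le\log_2(M+1)$.

Finally, no node of $I(u)$ has label less than $j(u)$. So, on the fixed path $[\text{root},a_0(v)]$, the node $\tau(u)$ is either the nearest node above $a_4(v)$ with label less than $j(u)$, or the nearest such node below it. In total there are at most $5+4\log_2(M+1)$ values. □

**Theorem 4.1** *There is $\beta=O(\log\log w)$, with $\beta\ge1$, for which the following holds. Let $\mathcal G$ be a connected chordal graph with positive edge lengths and cliques of size at most $w$, and let $\rho>0$. There is a random partition of $\mathcal V$ into possibly empty sets $Y_t$, $t\in\mathcal T$, such that*

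- *$\operatorname{dist}(v,C_t)\le\rho$ for all $v\in Y_t$;*
- *any two vertices $u,v$ are separated with probability at most $\beta\operatorname{dist}(u,v)/\rho$.*

*Proof* Apply Lemma 4.2 with $r=\rho/43$, and put $P_t=\tau^{-1}(t)$. We use the random-order scheme of [6]. Choose $\theta$ uniformly in $[0,r/2]$, and order the nodes of $\mathcal T$ uniformly at random. Put $v$ in $Y_t$ for the first $t$ with $\operatorname{dist}(v,P_t)\le\theta$. The first assertion follows.

Suppose that $\Delta=\operatorname{dist}(u,v)\le r/2$. Only the sets $P_t$ meeting $B(v,r)$ can capture $u$ or $v$, and there are $O(\log w)$ of them. List them by increasing distance from $\{u,v\}$. Suppose that the $i$-th set is the first to capture one of the two vertices and does not capture the other. Then $\theta$ lies in a fixed interval of length at most $\Delta$, and this set precedes the $i-1$ closer ones in the random order. This has probability at most $2\Delta/(ri)$. Summing over $i$ proves the second assertion. For $\Delta>r/2$ it is trivial once $\beta\ge86$. □

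## 5 Rounding the clique-wise relaxations

Let $X$ be feasible for (SCP); this includes the feasible points of (PR). Replacing $X$ by $(1-\eta)X+\eta I$ and letting $\eta\to0$ at the end, we may assume that $|X_{uv}|<1$ on all edges.

Let $\mathcal V^\pm$ consist of the formal symbols $\pm v$ with $v\in\mathcal V$, and define $Y^\pm$ likewise for $Y\subseteq\mathcal V$. For $u,v$ equal or adjacent and $a,b=\pm1$, put
$$\ell(au,bv)=(1-abX_{uv})/2 .$$
Let $D$ be the shortest-path metric on $\mathcal V^\pm$ generated by $\ell$. It satisfies $D(-p,-q)=D(p,q)$. The function $\operatorname{dist}(u,v)=\min\{D(u,v),D(u,-v)\}$ is the shortest-path metric of $\mathcal G$ for the lengths $(1-|X_{uv}|)/2$. We apply Theorem 4.1 to this metric. For $Q_{uv}\neq0$, write $\ell_{uv}=\ell(u,\sigma_{uv}v)$. Then
$$\varphi(X)=\sum_{u<v}|Q_{uv}|\,\ell_{uv},\qquad\operatorname{dist}(u,v)\le\ell_{uv}.$$

**Lemma 5.1** *For every clique $C$, we have $D=\ell$ on $C^\pm$.*

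*Proof* The constraints of (SCP) say that $\ell$ satisfies the triangle inequality on $C^\pm$ for every clique $C$. Take a shortest path between two points of $C^\pm$ with the fewest steps, and suppose that it has at least two. Let $u_0,\dots,u_j$ be the underlying vertices.

We claim that $u_{i-1},u_i,u_{i+1}$ lie in a clique for some $0<i<j$. This is clear if all the vertices form a clique. Otherwise, the chordal graph that they induce has two nonadjacent simplicial vertices [8]. Since $u_0$ and $u_j$ are equal or adjacent, one of these two differs from both, and we take it as $u_i$. Skipping position $i$ does not lengthen the path, a contradiction. □

### 5.1 The semidefinite relaxation

The next lemma is a form of the structure theorem of [2], in the symmetric setting of [1]. Its proof follows the expected-maximum argument presented in [20]. It needs Gram vectors for one clique only.

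**Lemma 5.2** *Let $\rho=1/1200$, $h=\lceil\sqrt{\log 2w}\,\rceil$ and $\Delta=\rho/h$. Suppose that every vertex of $Y\subseteq\mathcal V$ is within distance $\rho$ of a clique $C$. There is a random set $A\subseteq Y^\pm$ such that $D(A,-A)>\Delta$ always holds, and $\Pr(v\in A\cup-A)\ge1/10$ for every $v\in Y$.*

*Proof* Let $\mu$ be a probability measure on $Y^\pm$ that is invariant under negation. By the minimax theorem, it suffices to find one set $A$ with $D(A,-A)>\Delta$ and $\mu(A)\ge1/20$.

Choose unit Gram vectors for $X[C]$, and assign their negatives to $-C$. Let $\psi(p)$ be the vector of a point of $C^\pm$ nearest to $p$, with ties broken so that $\psi(-p)=-\psi(p)$. By Lemma 5.1,
$$D(p,q)\le\rho\quad\Longrightarrow\quad\|\psi(p)-\psi(q)\|^2\le4\cdot3\rho=1/100 .\tag{5}$$

Let $g$ be a standard Gaussian vector and $S=\{p\in Y^\pm:\langle g,\psi(p)\rangle\ge1\}$. Then $\mathbb E\mu(S)>0.15$. Join $p\in-S$ to $q\in S$ when $D(p,q)\le\Delta$. Let $m_g(p,q)$ be a maximum fractional matching of this bipartite graph with vertex capacities $\mu$. Replacing $g$ by $-g$ exchanges the two sides, so we may choose the matchings with $m_{-g}(q,p)=m_g(p,q)$.

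By bipartite duality, the graph has a vertex cover $Z$ whose measure equals the value of $m_g$. The set $A=S\setminus(Z\cup-Z)$ satisfies $D(A,-A)>\Delta$ and $\mu(A)\ge\mu(S)-\mu(Z)$. It remains to show that $\omega=\mathbb E\mu(Z)$ is at most $1/10$.

For $0\le j\le h$, put
$$F_j(p)=\max\{\langle g,\psi(q)-\psi(p)\rangle: q\in Y^\pm,\ D(p,q)\le j\Delta\}.$$
By (5), this is a maximum of at most $2w$ linear functions of $g$, each of norm at most $1/10$. The Gaussian maximal and Poincaré inequalities give
$$\mathbb EF_j(p)\le\tfrac1{10}\sqrt{2\log2w}\le h/7,\qquad\operatorname{Var}F_j(p)\le1/100 .$$
If $m_g(p,q)>0$ and $j<h$, then $F_{j+1}(p)\ge F_j(q)+2$.

Let $o_p=\sum_qm_g(p,q)$ and $i_p=\sum_qm_g(q,p)$. Both lie in $[0,\mu(p)]$. They have the same mean $n_p$, and $\sum_pn_p=\omega$. Summing the last inequality against $m_g$ gives
$$\sum_p\mathbb E[o_pF_{j+1}(p)]\ge\sum_p\mathbb E[i_pF_j(p)]+2\omega .$$
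In each product, the two factors have covariance at most $\mu(p)/20$ in absolute value. Hence $\Sigma_j=\sum_pn_p\mathbb EF_j(p)$ satisfies $\Sigma_{j+1}\ge\Sigma_j+2\omega-1/10$. Since $\Sigma_0=0$ and $\Sigma_h\le\omega h/7$, we get $2\omega-1/10\le\omega/7$. Thus $\omega<1/10$. □

**Theorem 5.1** *For every chordal pattern with cliques of size at most $w$ and every $Q$ with this pattern,*
$$\varphi^*\le O(\sqrt{\log w})\,\varphi_{\rm SCP}.$$

*Proof* Take $\rho$ and $\Delta$ from Lemma 5.2, and draw the partition of Theorem 4.1. For each cluster $Y_t$, draw a set $A_t$ from Lemma 5.2. Choose $\theta$ uniformly in $[0,\Delta/2]$. For $v\in Y_t$, put $y_v=a$ if $D(av,A_t)\le\theta$ for a sign $a$, and put $y_v=0$ otherwise. At most one sign qualifies, because $D(A_t,-A_t)>\Delta$. Also, $\Pr(y_v\ne0)\ge1/10$.

The ends of an edge $[u,v]$ are separated by the partition with probability at most $\beta\ell_{uv}/\rho$. If both lie in $Y_t$, then $y_u\ne\sigma_{uv}y_v$ requires $\theta$ to lie between $D(au,A_t)$ and $D(a\sigma_{uv}v,A_t)$ for one of the two signs $a$. This has probability at most $4\ell_{uv}/\Delta$. Lemma 2.4 now gives
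$$\varphi^*\le10\,(\beta/\rho+4/\Delta)\,\varphi(X)=O(\sqrt{\log w})\,\varphi(X).\qquad\square$$

Let $\Gamma_{\rm PR}(w)$ and $\Gamma_{\rm SCP}(w)$ be the suprema of $\varphi^*/\varphi_{\rm PR}$ and $\varphi^*/\varphi_{\rm SCP}$ over all instances with $\varphi^*>0$ whose chordal patterns have cliques of size at most $w$. Theorems 3.1 and 5.1 give the following answer to our two questions.

**Corollary 5.1** *There are absolute constants $c_1,c_2>0$ such that, for all large $w$,*
$$c_1\frac{\sqrt{\log w}}{\log\log w}\le\Gamma_{\rm PR}(w)\le\Gamma_{\rm SCP}(w)\le c_2\sqrt{\log w}.$$

### 5.2 The polyhedral relaxation

The instances of Theorem 3.1 have a very small ratio $\varphi_{\rm PR}/W$. When this ratio is larger, the exact polytopes allow a better rounding.

**Theorem 5.2** *Let the chordal pattern have cliques of size at most $w$, and let $\varphi_{\rm PR}=\varepsilon W$. Then*
$$\varphi^*\le O\big(\varepsilon^{2/3}(\log\log w)^{1/3}\big)\,W .$$

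*Proof* By continuity, it suffices to prove the bound for a feasible point $X$ of (PR) as above, with $\varepsilon=\varphi(X)/W>0$. Put $\rho=(\beta^2\varepsilon)^{1/3}$.

Suppose first that $\rho>1/32$. The clique submatrices of $X$ have a common positive semidefinite completion [11]. Hyperplane rounding [10] frustrates $[u,v]$ with probability $\pi^{-1}\arccos(1-2\ell_{uv})\le\sqrt{\ell_{uv}}$. By concavity, $\varphi^*\le\sqrt\varepsilon\,W$, and $\sqrt\varepsilon=O(\beta^{1/3}\varepsilon^{2/3})$ in this case.

Now suppose that $\rho\le1/32$, and draw the partition of Theorem 4.1. For each $t$, let $z\in\{\pm1\}^{C_t}$ be random with second-moment matrix $X[C_t]$. Define random variables $F(av)=az_v$ for $av\in C_t^\pm$. By Lemma 5.1, on $C_t^\pm$ we have
$$\mathbb E\,(F(p)-F(q))^2\le4D(p,q).\tag{6}$$
Lemma 2.3 extends $F$ to $\mathcal V^\pm$, with values in $L^2$, so that (6) still holds. Replacing $F(p)$ by $(F(p)-F(-p))/2$, we may assume that the extension is odd. Every $v\in Y_t$ is within distance $\rho$ of a point at which $F$ takes the values $\pm1$. Hence
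$$\mathbb E\,(1-|F(v)|)^2\le4\rho .\tag{7}$$

Choose $\theta$ uniformly in $[0,1/2]$. For $v\in Y_t$, put $y_v=\operatorname{sgn}F(v)$ if $|F(v)|>\theta$, and $y_v=0$ otherwise. By (7), $\Pr(y_v=0)\le16\rho\le1/2$.

Let both ends of an edge $[u,v]$ lie in $Y_t$, and put $R=|F(u)-F(\sigma_{uv}v)|$. The event $y_u\ne\sigma_{uv}y_v$ requires $\theta$ or $-\theta$ to lie between $F(u)$ and $F(\sigma_{uv}v)$. Given $z$, this has probability at most $2R$. It is impossible unless $|F(u)|<3/4$ or $R\ge1/4$. By (6) and (7), the latter event has probability at most $64(\rho+\ell_{uv})$. The Cauchy–Schwarz inequality therefore bounds the probability of $y_u\ne\sigma_{uv}y_v$ by
$$2\sqrt{4\ell_{uv}}\,\sqrt{64(\rho+\ell_{uv})}\le32\big(\sqrt{\rho\,\ell_{uv}}+\ell_{uv}\big).$$
Add the probability $\beta\ell_{uv}/\rho$ of separation by the partition. Lemma 2.4 and concavity give
$$\varphi^*/W\le2\big(\beta\varepsilon/\rho+32\sqrt{\rho\varepsilon}+32\varepsilon\big)=O(\beta^{1/3}\varepsilon^{2/3}).\qquad\square$$

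## 6 Conclusions

For chordal patterns with cliques of size at most $w$, we have determined the worst-case frustration ratios of (PR) and (SCP) up to a factor $O(\log\log w)$. Restricting the triangle inequalities to cliques, as proposed in [15], retains a guarantee of square-root logarithmic order, with the clique size in place of the number of vertices. Describing every clique exactly cannot improve the exponent of this guarantee, even on banded patterns. The reason is that each clique of a band can represent almost the same second moments by a different distribution.

These are asymptotic worst-case statements, and they do not predict the gaps on the random instances tested in [15]. We have not removed the factor $\log\log w$ from Corollary 5.1, and we do not know whether the exponent $2/3$ in Theorem 5.2 is optimal.
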